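# Exact Block Decomposition of Binary Matrices with Small Max-Norm and Bounded VC Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Binary matrix completion replaces the rank by a surrogate such as the nuclear norm, the max-norm or the log-sum penalty. We study what a small surrogate implies about a binary matrix. A *blocky* matrix consists of all-one blocks that share no row and no column. Suppose that a binary matrix has $n\ge16$ columns and VC dimension at most $d$, and that its max-norm and $\log n$ are at most $n^\alpha$, where $\alpha\le1/2$. We prove that it is exactly a signed sum of at most $n^{C_d\sqrt{\alpha\log(1/\alpha)}}$ blocky matrices, which can be found in polynomial time for fixed $d$. Earlier bounds in terms of the max-norm are exponential and become trivial before that norm reaches $\log n$. For classes of binary matrices closed under taking submatrices, no separate VC assumption is needed. For these classes, almost linear nuclear norm, log-sum penalty $o(n\log n)$, discrepancy $n^{o(1)}$ and a decomposition into $n^{o(1)}$ blocky matrices are equivalent. This gives a converse, at the scale $n^{o(1)}$, to the discrepancy lower bound for dynamic range searching with coefficients $0,\pm1$.

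**Index terms:** Binary matrix, blocky matrix, discrepancy, max-norm, nonconvex regularizers

## I. Introduction

Matrices that record links, purchases or preferences have entries in $\{0,1\}$. They are usually completed by penalizing the nuclear norm [1], [2] or the max-norm [3]. Liu and Shan [4] proposed nonconvex penalties, including the log-sum penalty, and posed their model as a minimization over binary matrices. All these models rest on the expectation that a binary matrix with a small penalty is simple.

Simple cannot mean low rank here. The identity matrix has full rank and max-norm one. The $n\times n$ triangular all-one matrix, which describes a ranking, has full rank and max-norm $\Theta(\log n)$. Both are built from a few clusterings: the first is blocky, and the second is a sum of $O(\log n)$ blocky matrices. A signed sum of $L$ blocky matrices always has max-norm at most $L$. The question is whether such sums are the only reason for a small penalty.

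Known answers lose an exponential factor in the max-norm. They therefore say nothing about matrices whose penalty is as large as that of a single ranking. In this paper we answer the question, up to factors $n^{o(1)}$, for every max-norm $n^{o(1)}$, provided that the VC dimension is bounded. Thresholded matrices of fixed rank, the data model of [2] and [4], satisfy this proviso.

The contributions are the following.

- *A binary matrix with $n$ columns, bounded VC dimension and max-norm $n^{o(1)}$ is a signed sum of $n^{o(1)}$ blocky matrices. For polylogarithmic max-norm, $2^{O(\sqrt{\log n}\,\log\log n)}$ terms suffice. A deterministic polynomial-time algorithm finds them.*

- *For every class of binary matrices closed under taking submatrices, the existence of such decompositions is characterized by the nuclear norm, by the log-sum penalty and by the discrepancy.*

- *The matrices in these classes admit dynamic data structures with operation time $n^{o(1)}$. For every $r$, their $n\times n$ members also agree with a matrix of rank at most $r$ outside $n^{2+o(1)}/r$ entries.*

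Section II reviews earlier work, and Section III states the main results. Section IV gives the algorithm and its analysis. Section V derives applications, and Section VI concludes. The remaining proofs are in the appendices.

**Notation:** Logarithms are to base 2. We write $\sigma_i(\mathbf X)$ for singular values, $\|\mathbf X\|_*$ and $\|\mathbf X\|_F$ for the nuclear and Frobenius norms, and $\circ$ for the entrywise product. The restriction of $\mathbf X$ to a set $J$ of columns is $\mathbf X[J]$. A binary row is identified with a set of columns, also called points, and a family of sets with its incidence matrix. The indicator of a set $P$ is $\mathbf 1_P$.

## II. Related work

Hambardzumyan, Hatami and Hatami [5] conjectured that binary matrices of bounded max-norm $\gamma$ are signed sums of boundedly many blocky matrices. This is a matrix form of Cohen's idempotent theorem, which Green and Sanders [6] made quantitative. Balla, Hambardzumyan and Tomon [7] found a constant submatrix on a $2^{-O(\gamma^3)}$ fraction of the rows and columns. The closest result to ours is that of Goh and Hatami [8], who obtained $2^{O(\gamma^7)}\log^2n$ blocky matrices. A bound independent of $n$, still exponential in a power of $\gamma$, has since been announced [9]. These results need no VC assumption, but they are trivial for $\gamma\ge\log n$. For finite sets of integers, the logarithmic range is the subject of the inverse Littlewood problem [10], [11].

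A second line of work derives computational lower bounds from the spectrum. Morgenstern [12] and Chazelle [13] treated circuits of additions and subtractions, and Larsen [14] bounded dynamic data structures in terms of discrepancy. Matoušek, Nikolov and Talwar [15] showed that hereditary discrepancy and max-norm agree up to logarithmic factors. In the other direction, bounded VC dimension alone saves a fixed power of $n$ [16], [17], which does not give almost linear cost.

Our proof borrows four ideas. They are $\varepsilon$-nets [18], Pyber's nested matchings [19], the random-walk argument of Arora, Barak and Steurer [20], [21], and degree reduction on sets of bounded VC dimension [22]. We prove the versions that we use. The new steps are a covering theorem (Theorem 3), a polynomial bound on the coefficients in degree reduction (Theorem 4), and the recursion that combines them.

## III. Problem formulation

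A binary matrix is *blocky* if its support is $\bigcup_t I_t\times J_t$, where the $I_t$ are pairwise disjoint and so are the $J_t$. Let $\operatorname{bl}(\mathbf M)$ be the least $L$ such that
$$\mathbf M=\pm\mathbf B_1\pm\dots\pm\mathbf B_L$$
with all $\mathbf B_l$ blocky. Taking one column at a time gives $\operatorname{bl}(\mathbf M)\le n$ for a binary matrix with $n$ columns.

The *log-sum penalty* is $\operatorname{LSP}(\mathbf X)=\sum_i\log(1+\sigma_i(\mathbf X))$. The *max-norm* $\gamma(\mathbf X)$, also called the $\gamma_2$ norm, is the minimum of $\max_i\|\mathbf u_i\|_2\max_j\|\mathbf v_j\|_2$ over all representations $X_{ij}=\langle\mathbf u_i,\mathbf v_j\rangle$. It has the following standard properties [23].

- It is a norm, and it does not increase when rows or columns are deleted or repeated.
- It satisfies $\gamma(\mathbf X\circ\mathbf Y)\le\gamma(\mathbf X)\gamma(\mathbf Y)$.
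- It is the maximum of $\|(\sqrt{p_iq_j}\,X_{ij})\|_*$ over probability vectors $\mathbf p,\mathbf q$. In particular, $\|\mathbf X\|_*\le\gamma(\mathbf X)\sqrt{mn}$ for an $m\times n$ matrix.

Blocky matrices have max-norm at most one, so $\gamma(\mathbf M)\le\operatorname{bl}(\mathbf M)$. The *VC dimension* of $\mathbf M$ is the largest $k$ such that the rows show all $2^k$ patterns on some $k$ columns.

**Theorem 1** (Main Result 1). *For every $d$ there is a constant $C_d$ with the following property. Let $n\ge16$ and $0<\alpha\le1/2$. Let $\mathbf M$ be a binary matrix with at most $n$ columns, any number of rows, and VC dimension at most $d$. If $\max\{\gamma(\mathbf M),\log n\}\le n^\alpha$, then*
$$\operatorname{bl}(\mathbf M)\le n^{C_d\sqrt{\alpha\log(1/\alpha)}}.\tag{1}$$
*For fixed $d$, such a decomposition can be computed deterministically from $\mathbf M$, $n$ and $\alpha$, in time polynomial in $n$ and the number of rows.*

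We do not optimize $C_d$, so (1) is informative when $\alpha$ is small in terms of $d$. The proof is in Section IV.

The *discrepancy* of $\mathbf M$ is the minimum of $\|\mathbf M\mathbf x\|_\infty$ over sign vectors $\mathbf x$. The *hereditary discrepancy* is its maximum over submatrices. A class of matrices is *hereditary* if it is closed under deleting rows and columns.

**Theorem 2** (Main Result 2). *Let $\mathcal C$ be a hereditary class of binary matrices. The following are equivalent, where each bound is uniform over the $\mathbf M\in\mathcal C$ with at most $n$ rows and at most $n$ columns, as $n\to\infty$.*

1. $\|\mathbf M\|_*\le n^{1+o(1)}$.
2. $\operatorname{LSP}(\mathbf M)=o(n\log n)$.
3. $|\det\mathbf M|\le n^{o(n)}$ *whenever $\mathbf M$ is square.*
4. $\gamma(\mathbf M)\le n^{o(1)}$.
5. $\operatorname{bl}(\mathbf M)\le n^{o(1)}$.
6. $\mathbf M=\mathbf U\mathbf V$, *where $\mathbf U$ and $\mathbf V$ have entries in $\{0,\pm1\}$ and at most $n^{1+o(1)}$ nonzero entries.*
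7. *The discrepancy of $\mathbf M$ is at most* $n^{o(1)}$.

The new implication is from 4 to 5. The proof is in Appendix D.

## IV. Algorithm

Subsection A sets up a recursion on the number of columns, and Subsection B supplies the two tools that it needs. Subsection C assembles the algorithm, and Subsection D proves Theorem 1.

The transpose of a matrix of VC dimension $d$ has VC dimension less than $2^{d+1}$ [24]. After enlarging $d$, we may assume that $d\ge1$ bounds the VC dimensions of both $\mathbf M$ and $\mathbf M^\top$. Here and in Appendices B and C, all constants depend only on $d$. Put $G=n^\alpha$, so that $G\ge\log n\ge4$.

### A. Basic algorithm

A family has *growth exponent* $D$ if it has at most $(2k)^D$ distinct restrictions to any $k\ge1$ points. By Sauer's lemma [25], both $\mathbf M$ and $\mathbf M^\top$ have growth exponent $d$.

**Lemma 1.** *Let $D\ge1$, $0<a\le1/2$ and $c=a/(2D)$, and let $N$ be large in terms of $a$ and $D$. A family with growth exponent $D$ on at most $N$ points can be split into at most $N^a$ classes, such that sets in the same class differ in at most $N^{1-c}$ points.*

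The proof is in Appendix A.

We decompose a larger matrix $\mathbf A$, whose rows are all entrywise products of at most $d$ rows of $\mathbf M$, including the empty product. It contains $\mathbf M$, has growth exponent $2d^2$, and satisfies $\gamma(\mathbf A)\le(G+1)^d$.

Let $J$ be a set of $N$ columns, with $N$ large. Apply Lemma 1 to the rows of $\mathbf A[J]$ with $a=1/(4d)$, and put $c=1/(16d^3)$. Replacing every row by a representative of its class gives a matrix $\mathbf L$. Write
$$\mathbf A[J]=\mathbf L+\mathbf E.\tag{2}$$
The rows of $\mathbf L$ are determined by at most $dN^a$ rows of $\mathbf M$. Hence $\mathbf L$ has at most $(2dN^a)^d\le\sqrt N$ distinct columns and can be treated recursively.

Let $\mathcal S$ be the family of supports of the rows of $\mathbf E$. Its members have at most $N^{1-c}$ points, and their indicators are the rows of $\mathbf E\circ\mathbf E$. Each is determined by two rows of $\mathbf A$, and $\gamma(\mathbf E\circ\mathbf E)\le4(G+1)^{2d}$. Therefore
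$$\mathcal S\text{ has growth exponent }4d^2\text{ and max-norm at most }G^{4d}.\tag{3}$$

Recursing on all these supports would be too expensive, because one column may lie in very many of them.

### B. Covering and interpolation

We first cover the supports by sets that overlap little. We then correct for the remaining overlaps exactly.

**Theorem 3** (Covering). *There is $K=G^{O(\log(1/\alpha))}$ with the following property. Let $\mathcal S$ be any family on $N\le n$ points that satisfies (3). For every $p\ge1$ there is a subfamily $\mathcal R\subseteq\mathcal S$ with $|\mathcal R|\le KN/p$, such that every $S\in\mathcal S$ is covered, apart from fewer than $p$ points, by at most $K$ members of $\mathcal R$.*

The proof is in Appendix B. It analyzes the following greedy procedure for a suitable $\kappa\le K$.

> **Algorithm 1: Greedy covering**
>
> **Input:** $\mathcal S$, $\kappa$ and $p\ge\kappa$.
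>
> 1. Start with an empty list $\mathcal R$.
> 2. Compute the *residue* $P$ of each $S\in\mathcal S$: start with $P=S$, and replace $P$ by $P\setminus R$ as long as some $R\in\mathcal R$ has $|P\cap R|>|P|/\kappa$.
> 3. If some $S$ has a residue of size at least $p$, append one such $S$ to $\mathcal R$ and return to step 2.
>
> **Result:** $\mathcal R$.

We enlarge $K$ so that it exceeds $G$ and the constant lower bound on $N$ needed in Subsection A.

**Lemma 2.** *Let $\mathcal S$ be as in Theorem 3, and let $r\ge1$ be an integer. There is a list of at most $(r+1)|\mathcal S|$ sets, called pieces, with the following properties.*

1. *Each piece is a member of $\mathcal S$ minus a union of at most $K$ members.*
2. *Each member of $\mathcal S$ is covered by at most $2K^{r+1}$ pieces.*
3. *At most $N/2$ points lie in more than $\Lambda=2(r+1)KN^{1/r}$ pieces.*

*Proof.* For $0\le s\le r$, let $\mathcal R_s$ be given by Theorem 3 with $p=N^{s/r}$. For $s<r$ and $S\in\mathcal R_s$, remove from $S$ at most $K$ members of $\mathcal R_{s+1}$ so that fewer than $N^{(s+1)/r}$ points remain. The remainder is a piece. Each member of $\mathcal R_r$ is also a piece.

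By downward induction, a member of $\mathcal R_s$ is covered by at most $1+K+\dots+K^{r-s}\le2K^{r-s}$ pieces. Every member of $\mathcal S$ is covered completely by at most $K$ members of $\mathcal R_0$, which proves property 2. The pieces have total size at most $(r+1)KN^{1+1/r}$, which proves property 3. ∎

Inclusion–exclusion over the pieces would cost an exponential factor. The next theorem reduces this cost to a polynomial. A vector is a *function of $k$ rows* of $\mathbf M[J]$ if it is constant on every set of columns on which each of those rows is constant.

**Theorem 4** (Interpolation). *Every vector in $\{0,\pm1\}^J$ that is a function of $k\ge1$ rows of $\mathbf M[J]$ is a signed sum of at most $(2k)^{O(1)}$ rows of $\mathbf A[J]$, counted with repetition.*

The proof is in Appendix C. The conclusion involves the same matrix $\mathbf A$ for every $k$. For this reason, neither the max-norm nor the growth exponent increases during the recursion.

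### C. The whole algorithm

Apply Lemma 2 to the supports from (2). Call a column *heavy* if it lies in more than $\Lambda$ pieces, and *light* otherwise.

Let $\mathbf e$ be a row of $\mathbf E$, and let the pieces $P_1,\dots,P_t$ cover its support, with $t\le2K^{r+1}$. Then
$$\mathbf e=\sum_{l=1}^t\mathbf 1_{P_l}\circ\mathbf g_l,\qquad \mathbf g_l=\mathbf e\circ\mathbf 1_{J\setminus(P_1\cup\dots\cup P_{l-1})}.$$
Each $\mathbf g_l$ is a function of at most $2d(1+t(K+1))=K^{O(r)}$ rows of $\mathbf M[J]$. By Theorem 4, every row of $\mathbf E$ is therefore a sum of at most $W=K^{O(r)}$ terms of the form
$$\pm\,\mathbf 1_P\circ\mathbf a,\qquad P\text{ a piece},\quad \mathbf a\text{ a row of }\mathbf A[J].\tag{4}$$

Number the terms of each row, and number the pieces that contain each light column. Fix $u\le W$, $v\le\Lambda$ and a sign. For a piece $P$, let $I_P$ consist of the rows whose $u$-th term has this sign and uses $P$. Let $J_P$ consist of the light columns whose $v$-th piece is $P$.

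The sets $I_P$ are pairwise disjoint, and so are the sets $J_P$. Placing the $u$-th terms on the rectangles $I_P\times J_P$ thus gives a block-diagonal matrix. Up to the common sign, its block at $P$ is obtained from $\mathbf A[P]$ by selecting rows, possibly with repetition, and deleting columns. These block-diagonal matrices, at most $2W\Lambda$ in number, sum to $\mathbf E$ on the light columns.

Suppose that every diagonal block is a signed sum of at most $b$ blocky matrices. Pad each sum with zero matrices to have $b$ positive and $b$ negative terms, and take direct sums of corresponding terms. This decomposes the block-diagonal matrix into $2b$ blocky matrices.

> **Algorithm 2: Block decomposition of $\mathbf A[J]$**
>
> **Input:** a set $J$ of $N$ columns.
>
> 1. If $N\le K$, return one blocky matrix per column.
> 2. Compute $\mathbf L$, $\mathbf E$ and $\mathcal S$ as in (2).
> 3. Compute the pieces of Lemma 2 with $r=\lceil\sqrt{\log N/\log K}\,\rceil$, and the terms (4).
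> 4. Recurse on the heavy columns, on a set of representatives of the distinct columns of $\mathbf L$, and on every piece.
> 5. Assemble $\mathbf L$ and $\mathbf E$ on the light columns, and add the decomposition of the heavy columns.
>
> **Result:** a signed sum of blocky matrices equal to $\mathbf A[J]$.

Step 5 uses the fact that a blocky matrix stays blocky when rows or columns are deleted, repeated or set to zero.

### D. Algorithm analysis

**Number of terms.** For real $1\le N\le n$, let $B(N)\ge1$ be the largest number of terms returned on at most $N$ columns. For $N\le K$ we have $B(N)\le N\le2^{\sqrt{\log N\log K}}$. For $N>K$, the choice of $r$ gives
$$1+4W\Lambda\le K^{O(r)}N^{1/r}=2^{O(\sqrt{\log N\log K})}.$$
Every piece has at most $N^{1-c}$ points, and $\sqrt N\le N^{1-c}$. Hence
$$B(N)\le B(N/2)+2^{O(\sqrt{\log N\log K})}B(N^{1-c}).$$
Expand the first term repeatedly until its argument is at most $K$. This takes at most $\log n\le K$ steps, and $K\le2^{\sqrt{\log N\log K}}$. It follows that
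$$\log B(N)\le O(\sqrt{\log N\log K})+\log B(N^{1-c}).$$
Each iteration multiplies $\sqrt{\log N}$ by $\sqrt{1-c}$. Summing the geometric series gives
$$\log B(n)=O(\sqrt{\log n\log K}).$$
Since $\log K=O(\alpha\log(1/\alpha)\log n)$ and $\mathbf M$ is a submatrix of $\mathbf A$, this proves (1).

**Time complexity.** If $\mathbf M$ has $m$ rows, then $\mathbf A$ has at most $(m+1)^d$ rows. The proofs of Lemma 1 and Theorems 3 and 4 give deterministic polynomial-time constructions. Moreover, $K^r\le N^2$ for $N>K$. Each call therefore does work polynomial in $m$ and $n$, apart from its recursive calls.

A call on $N$ columns makes one call on at most $N/2$ columns and $N^{O(1)}$ calls on at most $N^{1-c}$ columns. Expanding as above bounds the total number of calls by $n^{O(1+(1-c)+(1-c)^2+\cdots)}=n^{O(1)}$. This completes the proof of Theorem 1. ∎

## V. Applications

### A. Conditions on a single matrix

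**Corollary 1.** *Fix $h\ge1$. Let $\mathbf M$ be a binary matrix with $n\ge16$ columns that satisfies one of the following conditions.*

1. *Its VC dimension is at most $h$, and $\gamma(\mathbf M)\le(\log n)^h$.*
2. *Its hereditary discrepancy is at most $h$.*
3. *For every $k$, each $k\times k$ submatrix has log-sum penalty at most $hk$.*

*Then $\operatorname{bl}(\mathbf M)\le2^{O_h(\sqrt{\log n}\,\log\log n)}$.*

The proof is in Appendix D.

### B. Approximation by exact low rank

**Corollary 2.** *Let $\mathbf M$ be an $n\times n$ binary matrix of bounded VC dimension with $\gamma(\mathbf M)\le n^{o(1)}$. For every $r\ge1$, some integer matrix of rank at most $r$ differs from $\mathbf M$ in at most $n^{2+o(1)}/r$ entries.*

*Proof.* Take a decomposition with $L=n^{o(1)}$ terms. In each term, keep only the blocks with at least $Ln/r$ rows. There are at most $r/L$ of them, so the resulting sum has rank at most $r$. The discarded blocks of one term have disjoint columns and hence at most $Ln^2/r$ entries. At most $L^2n^2/r$ entries change in total. ∎

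The order $n^2/r$ is necessary. Consider a blocky matrix with $2r$ square blocks of side $n/(2r)$. One random row and column from each block form an identity matrix of order $2r$. At least $r$ of its $4r^2$ entries must change to reduce its rank to $r$. By averaging, at least $n^2/(4r)$ entries of the whole matrix must change.

### C. Range searching and linear circuits

In dynamic range searching, the coordinates of a vector $\mathbf x$ are incremented one at a time, and a query asks for one coordinate of $\mathbf M\mathbf x$. We consider data structures given by a factorization $\mathbf M=\mathbf U\mathbf V$ with entries in $\{0,\pm1\}$, which store $\mathbf V\mathbf x$. The update time $t_u$ is the largest support of a column of $\mathbf V$. The query time $t_q$ is the largest support of a row of $\mathbf U$. This is the oblivious group model of [14] with multiplicity one.

**Corollary 3.** *Let $\mathcal C$ be a hereditary class of binary matrices. Its members with at most $n$ columns admit such data structures with $t_u,t_q\le n^{o(1)}$ if and only if their discrepancy is at most $n^{o(1)}$.*

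The necessity is due to Larsen [14]. Both directions are proved in Appendix D.

**Corollary 4.** *Suppose that, for every $n\times n$ member $\mathbf M$ of a hereditary class of binary matrices, a fixed circuit of $o(n\log n)$ additions and subtractions computes $\mathbf x\mapsto\mathbf M\mathbf x$. Then these maps have linear circuits of depth two with coefficients $\pm1$ and at most $n^{1+o(1)}$ wires.*

*Proof.* A circuit with $s$ additions and subtractions forces $|\det\mathbf M|\le2^s$ [12]. Thus condition 3 of Theorem 2 holds, and condition 6 is the conclusion. ∎

## VI. Conclusion

For binary matrices of bounded VC dimension, a subpolynomial max-norm forces an exact decomposition into subpolynomially many blocky matrices. In hereditary classes, the convex nuclear norm and the nonconvex log-sum penalty both characterize this structure.

Three questions remain. We do not know whether $\operatorname{bl}(\mathbf M)$ is polynomial in $\gamma(\mathbf M)$ and $\log n$, even for fixed VC dimension. We do not know whether Theorem 1 holds without the VC assumption. Finally, Algorithm 2 reads the whole matrix, and it would be useful to find an approximate decomposition directly from a sample of positive entries.

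## Appendix A. Proof of Lemma 1

Call two sets *far* if they differ in more than $N^{1-c}$ points. There are at most $(2N)^{2D}$ far pairs. In any collection of far pairs, some point separates at least an $N^{-c}$ fraction of the pairs.

Choose at most $k=\lfloor N^{2c}/2\rfloor$ points greedily. The number of far pairs left unseparated is at most $(2N)^{2D}\exp(-kN^{-c})$, which is less than one for large $N$. Classify the sets by their restrictions to the chosen points. There are at most $(2k)^D\le N^a$ classes. ∎

## Appendix B. Proof of Theorem 3

The *density* of a graph is its number of edges divided by its number of vertices. We need two known facts about graphs.

**Lemma 3** (after [19]). *A bipartite graph with at most $N$ vertices and density $\rho>0$ has, for some integer $\Delta\ge\rho/\log N$, a subgraph of maximum degree at most $\Delta$ and density at least $\Delta/4$.*

*Proof.* Repeatedly delete vertices of degree less than $\rho$. A nonempty graph of minimum degree at least $\lceil\rho\rceil$ remains. In its larger side, choose a minimal nonempty set $X$ with at most $|X|$ neighbors. By minimality and Hall's theorem, there is a perfect matching between $X$ and its neighborhood.

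Remove this matching and repeat inside $X$. Each step lowers the degrees in the current set by one, so we obtain $\lceil\rho\rceil$ edge-disjoint matchings with nested vertex sets. Some $\Delta\ge\rho/\log N$ of them have vertex counts in one interval $[2^s,2^{s+1})$, where $1\le s\le\log N$. Their union has fewer than $2^{s+1}$ vertices and at least $\Delta2^{s-1}$ edges. ∎

**Lemma 4** (after [20], [21]). *Suppose that a graph has $v$ vertices, maximum degree at most $\Delta$, and at least $R\ge1$ adjacency eigenvalues that are at least $\tau\Delta>0$. Let $k\ge1$ be an integer and $\eta=R\tau^{2k}/v$. Then some subgraph has at most $8/\eta$ vertices and density at least $\Delta\eta^{2/k}/64$.*

*Proof.* Let $\mathbf T$ be the adjacency matrix divided by $\Delta$. It is symmetric and nonnegative, with row sums at most one. Since $\operatorname{tr}\mathbf T^{2k}\ge R\tau^{2k}$, some standard basis vector $\mathbf x_0$ satisfies $\|\mathbf T^k\mathbf x_0\|_2^2\ge\eta$.

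Put $\mathbf x_s=\mathbf T^s\mathbf x_0$. Then $\|\mathbf x_s\|_1\le1$, and $\|\mathbf x_s\|_2$ is nonincreasing in $s$. For some $s<k$, therefore,
$$q:=\|\mathbf x_{s+1}\|_2^2\ge\eta^{1/k}\|\mathbf x_s\|_2^2,\qquad q\ge\eta.$$
The vector $\mathbf y=\mathbf x_s+\mathbf x_{s+1}$ satisfies
$$\mathbf y^\top\mathbf T\mathbf y\ge2q,\qquad\|\mathbf y\|_1\le2,\qquad\|\mathbf y\|_2^2\le4q\eta^{-1/k}.$$
Put $z_a=\max\{y_a-q/4,0\}$. The support of $\mathbf z$ has size at most $8/q\le8/\eta$. Also $(\mathbf y-\mathbf z)^\top\mathbf T(\mathbf y+\mathbf z)\le(q/4)\cdot4$, so $\mathbf z^\top\mathbf T\mathbf z\ge q$.

For $t>0$, let $U_t=\{a:z_a^2>t\}$. Then $\int_0^\infty|U_t|\,dt=\|\mathbf z\|_2^2$. Since $\sum_{a,b}T_{ab}\max(z_a,z_b)^2\le2\|\mathbf z\|_2^2$, the Cauchy–Schwarz inequality gives
$$\int_0^\infty\mathbf 1_{U_t}^\top\mathbf T\mathbf 1_{U_t}\,dt=\sum_{a,b}T_{ab}\min(z_a,z_b)^2\ge\frac{q^2}{2\|\mathbf z\|_2^2}.$$
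Some nonempty $U=U_t$ thus has $\mathbf 1_U^\top\mathbf T\mathbf 1_U/|U|\ge q^2/(2\|\mathbf z\|_2^4)\ge\eta^{2/k}/32$. The density of the graph induced on $U$ is $\Delta/2$ times this ratio. ∎

The next lemma is the only step that uses the max-norm. Put $D=4d^2$ and $\ell=\lceil4D\log n\rceil+3=O(G)$.

**Lemma 5.** *Let $S_1,\dots,S_m$ be distinct members of $\mathcal S$. Let $Q_i\subseteq S_i$ satisfy $|Q_i\cap S_h|\le\ell$ whenever $h<i$. Then every subgraph of the bipartite graph joining each index $i$ to the points of $Q_i$ has density at most $K_1=G^{O(\log(1/\alpha))}$.*

*Proof.* The graph has at most $n+(2n)^D\le n^{2D}$ vertices. Let $\rho(V)$ be the largest density of a subgraph with at most $V$ vertices, and put $b=1/(4D)$. We claim that
$$\rho(V)\le G^{O(1)}\max\{1,\rho(V^{1-b/4})\}\qquad(2\le V\le n^{2D}).\tag{5}$$
Starting at $V=n^{2D}$, we reach $V\le n^\alpha=G$ after $O(\log(1/\alpha))$ applications of (5). At that point $\rho(V)\le G$, so the claim implies the lemma.

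To prove (5), assume that $\rho(V)>0$. Lemma 3 gives a subgraph with $v\le V$ vertices, maximum degree at most $\Delta$ and at least $\Delta v/4$ edges, where $\Delta\ge\rho(V)/\log V$. Note that $\log V\le2DG$. If $\Delta\le G^{C_0}$ for a constant $C_0$, then (5) follows. Otherwise $v\ge\Delta>G^{C_0}$.

Put $\Gamma=G^{4d}$ and $\tau=1/(16\Gamma)$. We choose $C_0$ so large that Lemma 1 applies with $N=v$ and $a=1/2$, and that
$$\Delta\ge16\ell,\qquad v\ge\max\{2048,1/\tau\}^{4/b}.$$

Let $I$ and $J$ be the indices and points of this subgraph, and let $\mathbf H\in\{0,1\}^{I\times J}$ be its incidence matrix. Lemma 1 splits the sets $S_i\cap J$, $i\in I$, into at most $\sqrt v$ classes, within which they differ in at most $v^{1-b}$ points. Let $\pi(i)$ be the *least* index in the class of $i$, and define
$$X_{ij}=\mathbf 1_{S_i}(j)-\mathbf 1_{S_{\pi(i)}}(j)\qquad(i\in I,\ j\in J).$$
Then
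$$\|\mathbf X\|_F^2\le v^{2-b},\qquad\|\mathbf X\|_*\le2\Gamma\sqrt{|I||J|}\le\Gamma v.$$
If $\pi(i)<i$, at most $\ell$ neighbors of $i$ lie in $S_{\pi(i)}$. At most $\sqrt v$ indices have $\pi(i)=i$. Hence
$$\langle\mathbf H,\mathbf X\rangle\ge\Delta v/4-\ell v-\Delta\sqrt v\ge\Delta v/8.$$

All singular values of $\mathbf H$ are at most $\Delta$. Let $R$ be the number that are at least $\tau\Delta$. By von Neumann's trace inequality,
$$\frac{\Delta v}8\le\sum_s\sigma_s(\mathbf H)\sigma_s(\mathbf X)\le\Delta\sqrt R\,\|\mathbf X\|_F+\tau\Delta\|\mathbf X\|_*\le\Delta\sqrt R\,v^{1-b/2}+\frac{\Delta v}{16}.$$
Thus $R\ge v^b/256$. These singular values are adjacency eigenvalues of the subgraph.

Apply Lemma 4 with
$$k=\left\lfloor\frac{b\log v}{4\log(1/\tau)}\right\rfloor\ge\max\left\{1,\frac{b\log v}{8\log(1/\tau)}\right\}.$$
Then $\eta\ge v^{b/2-1}/256\ge1/v$. Consequently $8/\eta\le v^{1-b/4}$ and $\eta^{2/k}\ge v^{-2/k}\ge\tau^{16/b}$. We obtain
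$$\rho(V^{1-b/4})\ge\frac{\Delta\tau^{16/b}}{64}\ge\frac{\rho(V)}{G^{O(1)}},$$
which is (5). ∎

*Proof of Theorem 3.* Put $\kappa=\lceil\max\{4K_1,8\ell\}\rceil$, and first suppose that $p\ge\kappa$. Run Algorithm 1. Each removal in step 2 multiplies $|P|$ by less than $1-1/\kappa$, so computing a residue uses at most $\kappa\log n$ members of $\mathcal R$. A member of $\mathcal R$ has an empty residue. Hence no set is appended twice, and the algorithm stops. It remains to bound $|\mathcal R|$.

Let $S_1,\dots,S_m$ be the appended sets in order, and let $P_i$ be the residue of $S_i$ when it was appended. Then $m\le n^{2D}$, $|P_i|\ge p$, and $|P_i\cap S_h|\le|P_i|/\kappa$ for $h<i$.

For the analysis only, give the points independent uniform labels $\xi_j\in[0,1]$, and put
$$Q_i=\{j\in P_i:\xi_j\le\kappa/|P_i|\},\qquad Y=\{j:\xi_j\le\kappa/p\}.$$
Every $Q_i$ is contained in $Y$. Each of the following three events has probability at most $1/4$.

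- *Some $h<i$ has $|Q_i\cap S_h|\ge\ell$.* This count is binomial with mean at most one. Each pair therefore contributes probability at most $1/\ell!\le2^{1-\ell}\le n^{-4D}/4$.
- *Some $i$ has $|Q_i|<\kappa/2$.* The mean is $\kappa$, so the Chernoff bound gives probability at most $e^{-\kappa/8}\le2^{-\ell}$ for each $i$.
- *The set $Y$ has more than $4\kappa N/p$ points.* This follows from Markov's inequality.

Fix labels for which none of these events occurs. Lemma 5, applied to the graph on the indices and $Y$, gives
$$m\kappa/2\le K_1(m+4\kappa N/p).$$
Since $K_1\le\kappa/4$, we conclude that $m\le4\kappa N/p$.

If $1\le p<\kappa$, run the algorithm with threshold $\kappa$, which gives at most $4N$ sets. For each point of $\bigcup\mathcal S$, add one member that contains it. The resulting family has at most $5N\le5\kappa N/p$ members, and every $S$ is covered completely by at most $\kappa\log n+\kappa$ of them. Taking $K=5\kappa\lceil\log n\rceil$ proves the theorem in both cases. ∎

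## Appendix C. Proof of Theorem 4

Call $Z\subseteq\{0,1\}^k$ *admissible* if the matrix whose rows are the points of $Z$ and its transpose both have VC dimension at most $d$. Deleting points or coordinates preserves admissibility. A *representation* of a function on $Z$ is a multilinear integer polynomial of degree at most $d$ that agrees with it on $Z$. Its *weight* is the sum of the absolute values of its coefficients.

The column patterns of $k$ rows of $\mathbf M[J]$ form an admissible set with at most $(2k)^d$ points. Monomials of degree at most $d$ correspond to rows of $\mathbf A[J]$. Let $w(N)$ be the least weight that suffices to represent every function $f:Z\to\{0,\pm1\}$, for every admissible $Z$ with $|Z|\le N$. It is enough to prove that $w(N)\le(2N)^{O(1)}$.

**Degree reduction.** On any set $X$ of $d+1$ coordinates, some pattern $\beta$ is absent from $Z$. Therefore
$$\prod_{x\in X:\,\beta_x=1}z_x\prod_{x\in X:\,\beta_x=0}(z_x-1)=0\quad\text{on }Z.$$
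This expresses $\prod_{x\in X}z_x$ as a signed sum of fewer than $2^{d+1}$ monomials of lower degree, as in [22]. Multiplying a representation by one variable and reducing thus multiplies its weight by at most $2^{d+1}$. Multiplication by
$$[z_x\ne z_y]=z_x+z_y-2z_xz_y$$
costs a factor of at most $4^{d+2}$.

At most $N$ coordinates suffice to separate the points of $Z$, since each useful coordinate increases the number of distinguished classes. We discard the others. The indicator of a point is then a product of at most $N$ factors $z_x$ or $1-z_x$. In particular, $w(N)\le N(1+2^{d+1})^N$ is finite.

**Recursion.** Let $N$ exceed a sufficiently large constant $N_1$. Regard each coordinate as a subset of $Z$. Apply Lemma 1 with $D=d$ and $a=1/(4d)$, and put $c'=1/(8d^2)$. We obtain a set $R$ of at most $N^a$ representative coordinates and a map $\pi$ from coordinates to $R$, such that every set
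$$Z_x=\{z\in Z:z_x\ne z_{\pi(x)}\}$$
has at most $N^{1-c'}$ points. The projection of $Z$ to $R$ has at most $(2N^a)^d\le\sqrt N$ points.

A point outside $\bigcup_xZ_x$ can be reconstructed from its projection $z_R$. Hence there is a $\{0,\pm1\}$-valued function $g$ on the projection such that $f(z)=g(z_R)$ outside $\bigcup_xZ_x$.

For $z\in Z_x$, put $h_x(z)=f(z)-g(z_R)$ if $x$ is the first coordinate with $z\in Z_x$, and put $h_x(z)=0$ otherwise. However each $h_x$ is extended outside $Z_x$, we have
$$f(z)=g(z_R)+\sum_x[z_x\ne z_{\pi(x)}]\,h_x(z)\qquad(z\in Z).$$
Each $h_x$ is a sum of two $\{0,\pm1\}$-valued functions on $Z_x$. Substitute representations of these functions and of $g$, and reduce degrees on $Z$. This gives
$$w(N)\le w(\sqrt N)+2\cdot4^{d+2}N\,w(N^{1-c'})\le N^2w(N^{1-c'}).$$
Iteration yields $w(N)\le w(N_1)N^{2/c'}$, as required. The number of recursive calls obeys the same recurrence, so the construction takes polynomial time. ∎

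## Appendix D. Proofs of Theorem 2 and Corollaries 1 and 3

We use three known facts.

**(a)** For a matrix with $m$ rows and hereditary discrepancy $h$, one has $\gamma=O(h\log2m)$ and $h=O(\gamma\sqrt{\log2m})$ [15].

**(b)** If $\mathbf M$ has at most $n$ columns and every $k\times k$ minor has absolute value at most $\lambda^k$, for every $k$, then $\gamma(\mathbf M)\le e\lambda(1+\ln n)$.

A bound of this form appears in [15], and the proof is short. For probability vectors $\mathbf p,\mathbf q$, let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $(\sqrt{p_iq_j}M_{ij})$. By the Cauchy–Binet formula,
$$\sigma_k^{2k}\le\sum_{|I|=|J|=k}(\det\mathbf M_{I,J})^2\prod_{i\in I}p_i\prod_{j\in J}q_j\le\frac{\lambda^{2k}}{(k!)^2}.$$
Hence $\sigma_k\le e\lambda/k$. Sum over $k$ and maximize over $\mathbf p,\mathbf q$.

**(c)** If $k$ is a power of two and $\mathbf M$ has VC dimension at least $k$, then some $k\times k$ submatrix has max-norm at least $(\sqrt k-1)/2$.

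Indeed, up to row order, $\mathbf M$ contains $(\mathbf 1\mathbf 1^\top+\mathbf H)/2$ for a Hadamard matrix $\mathbf H$ of order $k$, and $\gamma(\mathbf H)\ge\|\mathbf H\|_*/k=\sqrt k$.

*Proof of Theorem 2.*

- $1\Rightarrow2$. Concavity gives $\operatorname{LSP}(\mathbf M)\le n\log(1+\|\mathbf M\|_*/n)$.
- $2\Rightarrow3$. We have $|\det\mathbf M|\le2^{\operatorname{LSP}(\mathbf M)}$.
- $3\Rightarrow4$. By heredity, all $k\times k$ minors are at most $k^{o(k)}$ in absolute value. Thus (b) applies with $\lambda=n^{o(1)}$.
- $4\Rightarrow5$. By (c) and heredity, the VC dimension is bounded on $\mathcal C$. Theorem 1 applies with $\alpha\to0$.
- $5\Rightarrow6$. A blocky matrix is the product of its row-to-block and block-to-column incidence matrices. Concatenating these factors for $L$ signed terms gives $\mathbf U$ with at most $L$ nonzero entries per row and $\mathbf V$ with at most $L$ per column.
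- $6\Rightarrow1$. We have $\|\mathbf U\mathbf V\|_*\le\|\mathbf U\|_F\|\mathbf V\|_F$.
- $4\Leftrightarrow7$. This follows from (a) and heredity. ∎

*Proof of Corollary 1.* We may assume that $n$ is large in terms of $h$. In case 1, apply Theorem 1 with $\alpha=h\log\log n/\log n$. The other two cases reduce to case 1 with a larger constant, as follows.

In case 2, if all patterns occur on $k$ columns, then the discrepancy on those columns is at least $k/2$. The VC dimension is therefore at most $2h$, and there are at most $(2n)^{2h}$ distinct rows. Fact (a) gives $\gamma(\mathbf M)=O_h(\log n)$.

In case 3, fact (b) applies with $\lambda=2^h$ and gives $\gamma(\mathbf M)=O_h(\log n)$. It also bounds the max-norm of every $k\times k$ submatrix by $O_h(\log2k)$. By (c), the VC dimension is bounded in terms of $h$. ∎

*Proof of Corollary 3.* A data structure gives $\gamma(\mathbf M)\le\sqrt{t_ut_q}$. Either hypothesis of the corollary therefore implies the conditions of Theorem 2, and by (c) it bounds the VC dimension. A member with at most $n$ columns then has $n^{O(1)}$ distinct rows. By (a), the bounds $n^{o(1)}$ on the discrepancy and on the max-norm of these members are equivalent. This proves necessity.

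For sufficiency, Theorem 1 gives a decomposition with $L=n^{o(1)}$ terms. The factorization in the proof of $5\Rightarrow6$ has $t_u,t_q\le L$. ∎

## References

[1] M. A. Davenport, Y. Plan, E. van den Berg, and M. Wootters, "1-bit matrix completion," *Information and Inference*, vol. 3, 2014.

[2] C.-J. Hsieh, N. Natarajan, and I. S. Dhillon, "PU learning for matrix completion," in *Proc. ICML*, 2015.

[3] T. T. Cai and W.-X. Zhou, "A max-norm constrained minimization approach to 1-bit matrix completion," *Journal of Machine Learning Research*, vol. 14, 2013.

[4] C. Liu and H. Shan, "Binary matrix completion with nonconvex regularizers," arXiv:1904.03807, 2019.

[5] L. Hambardzumyan, H. Hatami, and P. Hatami, "Dimension-free bounds and structural results in communication complexity," *Israel Journal of Mathematics*, vol. 253, 2023.

[6] B. Green and T. Sanders, "A quantitative version of the idempotent theorem in harmonic analysis," *Annals of Mathematics*, vol. 168, 2008.

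[7] I. Balla, L. Hambardzumyan, and I. Tomon, "Factorization norms and an inverse theorem for MaxCut," arXiv:2506.23989, 2025.

[8] M. K. Goh and H. Hatami, "Block complexity and idempotent Schur multipliers," preprint, 2025.

[9] Beke, Goh, Hatami, Jaffe, and Naylor, "A characterization of idempotent Schur multipliers," preprint, 2026. Cited from memory and not used in the proofs.

[10] T. F. Bloom and B. Green, "Remarks on the inverse Littlewood conjecture," arXiv:2602.16482, 2026.

[11] A. E. Alsalem, "A proof of the inverse and strong Littlewood conjectures," arXiv:2612.03970, 2026.

[12] J. Morgenstern, "Note on a lower bound of the linear complexity of the fast Fourier transform," *Journal of the ACM*, vol. 20, 1973.

[13] B. Chazelle, "A spectral approach to lower bounds with applications to geometric searching," *SIAM Journal on Computing*, vol. 27, 1998.

[14] K. G. Larsen, "On range searching in the group model and combinatorial discrepancy," *SIAM Journal on Computing*, vol. 43, 2014.

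[15] J. Matoušek, A. Nikolov, and K. Talwar, "Factorization norms and hereditary discrepancy," *International Mathematics Research Notices*, 2020.

[16] B. Chazelle and E. Welzl, "Quasi-optimal range searching in spaces of finite VC-dimension," *Discrete & Computational Geometry*, vol. 4, 1989.

[17] E. Anand, J. van den Brand, and R. McCarty, "The structural complexity of matrix-vector multiplication," preprint, 2025.

[18] D. Haussler and E. Welzl, "ε-nets and simplex range queries," *Discrete & Computational Geometry*, vol. 2, 1987.

[19] L. Pyber, "Regular subgraphs of dense graphs," *Combinatorica*, vol. 5, 1985.

[20] S. Arora, B. Barak, and D. Steurer, "Subexponential algorithms for unique games and related problems," *Journal of the ACM*, vol. 62, 2015.

[21] D. Steurer, "Subexponential algorithms for d-to-1 two-prover games and for certifying almost perfect expansion," manuscript, 2010.

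[22] R. Smolensky, "Well-known bound for the VC-dimension made easy," *Computational Complexity*, vol. 6, 1997.

[23] T. Lee, A. Shraibman, and R. Špalek, "A direct product theorem for discrepancy," in *Proc. IEEE Conference on Computational Complexity*, 2008.

[24] P. Assouad, "Densité et dimension," *Annales de l'Institut Fourier*, vol. 33, 1983.

[25] N. Sauer, "On the density of families of sets," *Journal of Combinatorial Theory, Series A*, vol. 13, 1972.
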